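# The Worst Cases of Wang's General Pivot Method and of the Edmonds–Fukuda Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider programs of dimension $d$ with $n$ sign constraints. With suitable choices, Wang's general pivot method visits all $\binom nd$ bases of a nondegenerate linear program, and this is its exact worst case. For the Edmonds–Fukuda algorithm with a feasible start, the worst case over all oriented matroid programs and all permitted choices is $\Theta(n^{d-1})$ pivots for fixed $d\ge3$. On nondegenerate linear programs it is $O(n^{\lfloor d/2\rfloor})$. Our lower bound is reached by a deterministic implementation, on suitably numbered nondegenerate programs with at most $\binom{d+5}{5}$ feasible bases. In particular, the algorithm can make more than $2^{n/6}$ pivots on a program with $O(n^5)$ feasible bases.

## § 1. Introduction

Wang [14] placed the criss-cross algorithm [11, 13] and the Edmonds–Fukuda algorithm [3] inside one pivot method with several free choices. He bounded its number of pivots by $2^n-1$ with a binary counter. He also observed that the Edmonds–Fukuda algorithm violates only constraints of its working set, while on a linear program with a feasible start it violates none, by a theorem of Clausen [2]. This paper examines how far these two statements can be improved. We find the exact replacement for the first. For the second, we show that Clausen's theorem does not extend to oriented matroids even approximately.

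We follow the notation of [14]. A program is a pair of dual oriented matroids $M,M^*$ on $E'\cup\{b,b^*\}$, with $|E'|=n$. Bases $B$ of $M$ are understood to contain $b^*$ and not $b$, and $B^*$ is the complement of $B$. We describe a base by its *nonbasic set* $N=E'\setminus B$. The number $d=|N|$ is the *dimension*. We write $N-e+f$ for $(N\setminus\{e\})\cup\{f\}$.

A basic element of $E'$ is *positive* or *negative* if it lies in the part $C^+(b,B)$ or $C^-(b,B)$ of the fundamental circuit of $b$. A nonbasic element is *improving* if it lies in the part $D^-(b^*,B^*)$ of the fundamental circuit of $b^*$ in $M^*$. A base is *feasible* if no element is negative, and *optimal* if in addition none is improving. The program is *nondegenerate* if these two circuits together cover $E'$ at every base.

The linear case is the problem of maximizing $x_{b^*}$ subject to $x_e\ge0$ $(e\in E')$, where the $x_e$ are affine functions on $\mathbb R^d$ and $x_b=1$. Then $M^*$ is the oriented matroid of these functions, and improving means having positive reduced cost. In general, let $\chi$ be the chirotope of $M^*$. The sign of a basic element $e$ and the sign of the reduced cost of a nonbasic element $f$ are
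$$\chi(e,N)\,\chi(b,N)\qquad\text{and}\qquad \chi(b,b^*,N-f)\,\chi(b,f,N-f).\tag{1}$$

**Theorem 1.** *Let $0<d<n$. Wang's method makes at most $\binom nd-1$ pivots. On some nondegenerate linear program it has a run of exactly this length, in which the ordering of the elements never changes.*

The *sorted implementation* of the Edmonds–Fukuda algorithm, defined in § 2, settles its choices by a fixed numbering of $E'$.

**Theorem 2.** *From a feasible base, every run of the Edmonds–Fukuda algorithm has fewer than $2\binom{n-1}{d-1}$ pivots. For all $d\ge3$ and $m\ge2$ there is a nondegenerate oriented matroid program of dimension $d$ with $n=(3d-5)m+4$, together with a numbering and a feasible initial base, such that:*

(i) *the program has at most $\binom{d+5}{5}$ feasible bases;*

(ii) *the sorted implementation makes more than $m^{d-1}$ pivots;*

(iii) *it visits a base with more than $2(d-2)(m-1)$ negative elements.*

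Redundant elements can be added. So for $d\ge3$ and $n\ge6d$ the worst case lies between $\lfloor n/3d\rfloor^{d-1}$ and $2\binom{n-1}{d-1}$. The choice $m=2$ gives more than $2^{n/6}$ pivots, all but $O(n^5)$ of them at infeasible bases.

On a linear program, Clausen's theorem makes the number of pivots smaller than the number of feasible bases. In the nondegenerate case that number is $O(n^{\lfloor d/2\rfloor})$ for fixed $d$, by the upper bound theorem [7]. The two settings therefore differ in every dimension $d\ge3$.

The closest earlier lower bounds concern the least-index criss-cross algorithm. Roos [9] gave an exponential example, and Fukuda and Kaluzny [4] obtained $\Omega(n^d)$ pivots for fixed $d$. These bounds apply to Wang's method, and Theorem 1 replaces them there by an exact value for all $n$ and $d$. Our run uses Wang's free choice of partner, so it says nothing new about the least-index rule itself.

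Nondegenerate cycles of improving pivots in oriented matroids go back to Edmonds, Fukuda and Mandel [3, 6]; see [1, Ch. 10]. It is also known that the Edmonds–Fukuda algorithm may lose feasibility in this setting [2, 3, 12]. We know of no earlier estimate of the extent or the cost of that loss. Both of our lower bounds concern particular runs, and we do not claim that every implementation is slow on our examples.

## § 2. Algorithm

Wang's method keeps an ordering $\lambda$ of $E'$ and a set $L$, initially empty, whose members we call *frozen*. In condensed form, an iteration is as follows.

**Step 1.** Take the first unfrozen element $e$ that is negative or improving. If there is none, stop with an optimal base.

**Step 2.** If a sign test at $e$ shows that no optimal base exists, stop. Otherwise choose a partner for $e$. Any element before $e$ whose exchange with $e$ gives a base is allowed (Steps 2.1 and 3.1 of [14]). Alternatively, use a least-index rule, which never selects a frozen element after $e$.

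**Step 3.** Exchange the two elements. Freeze the later one and unfreeze everything before it. The unfrozen elements may now be permuted, provided that none passes a frozen element.

The validity of the stopping rules is proved in [14]. The next lemma is essentially Lemma 1 there.

**Lemma 1.** *No base occurs twice in a run.*

*Proof.* Consider a nonempty stretch of consecutive pivots. Let $\tau$ be the largest position at which an element becomes frozen, and let $e$ be the first element frozen there. Then $e$ stays frozen, and the later pivots of the stretch involve only positions below $\tau$.

An element exchanged earlier in the stretch cannot have moved to position $\tau$. Indeed, until $e$ is frozen, some frozen element stands at or after it, in a position below $\tau$. So $e$ is exchanged exactly once, and the first and last bases differ. ∎

The Edmonds–Fukuda algorithm is the following special case [14, § 3]. It starts from a feasible base, with the basic elements first in $\lambda$. In Step 3 it moves the basic elements to the front of the part of $\lambda$ before the newly frozen element. Frozen elements are then always basic. Unfrozen basic elements precede all nonbasic ones and are never negative.

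The entering element is therefore the first improving element $e$. Let $I'$ consist of the members of $C^-(e,B)\cap E'$ that precede $e$. The leaving element, found by conformal elimination, is a member of $I'$ whose exchange with $e$ leaves no member of $I'$ negative.

The *sorted implementation* initially lists the nonbasic elements by increasing number. After each pivot it sorts in the same way the nonbasic elements before the newly frozen one, and leaves the later part of $\lambda$ alone.

Say that a pivot has *level* $j$ if its entering element is the $j$-th nonbasic element in $\lambda$. That element is then *frozen at level $j$*.

**Lemma 2.** *In the Edmonds–Fukuda algorithm, an element frozen at level $j$ is released exactly at the next pivot of level greater than $j$. A run has fewer than $2\binom{n-1}{d-1}$ pivots.*

*Proof.* After the pivot, exactly $j$ nonbasic elements precede the frozen element. Pivots of level at most $j$ take place before it and preserve this number. A pivot of higher level freezes an element after it. This proves the first claim.

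Let $\ell_j$ count the elements currently frozen at level $j$. The vector $(\ell_d,\dots,\ell_2)$ increases lexicographically at each pivot of level at least 2, and is unchanged at level 1. Its entries sum to at most $n-d$, so it takes at most $\binom{n-1}{d-1}$ values.

After a pivot of level 1, the first nonbasic element is the one that has just left, and this is not improving. So two pivots of level 1 are never consecutive, and each value of the vector lasts for at most two bases. ∎

The following lemma lets us verify a run by looking only at its bases.

**Lemma 3.** *Suppose that, on a nondegenerate program, the Edmonds–Fukuda algorithm is at $N$ and $e$ is about to enter at level $j$. Let $N'=N-e+f$ be a nonbasic set at which $e$ is positive. Suppose that every element negative at $N$ or $N'$ is frozen at a level at least $j$, and that $f$ is not frozen at such a level. Then $f$ leaves.*

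*Proof.* The restriction of $M$ to $B\cup\{b,e\}$ has corank 2, so it is realizable. We may thus regard the variables as affine functions on a line with parameter $x_e$. The basic elements before $e$ are those not frozen at a level at least $j$. All of them are positive at $N$, and all except $f$ are positive at $N'$. Hence $f$ is the unique first one to vanish as $x_e$ grows. ∎

## § 3. Examples

Lemmas 1 and 2 give the upper bounds. The two examples below give the lower bounds.

**First example.** Put $\rho=n-d$, and assume first that $\rho$ is odd. With $a_j=(1,j,\dots,j^{\rho-1})^T$ and small $\varepsilon>0$, consider
$$\max\ \sum_{j=1}^n j^\rho x_j\quad\text{subject to}\quad \sum_{j=1}^n x_ja_j=\sum_{i=1}^{\rho}\varepsilon^ia_i,\quad x\ge0 .$$
Every $\rho$-subset $A$ of $\{1,\dots,n\}$ is basic. Let $P_e$ $(e\in A)$ be the Lagrange polynomials with nodes $A$. The reduced cost of $j$ is $\prod_{e\in A}(j-e)$, and $x_e=\sum_{i\le\rho}\varepsilon^iP_e(i)$.

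Let $g$ be the least nonbasic index. The leading term of $x_e$ is $\varepsilon^e$ for $e<g$, and $\varepsilon^gP_e(g)$ for $e>g$. Thus the program is nondegenerate, and:

(a) a nonbasic index is improving exactly when an odd number of basic indices precede it;

(b) the basic indices below $g$ are positive, and those above $g$ have signs $+,-,+,\dots$ in turn.

Keep $\lambda=(1,\dots,n)$, and write bases as incidence words. For $1\le k\le w$ define words of length $w$ with $k$ ones:

| | $\operatorname{first}(w,k)$ | $\operatorname{last}(w,k)$ |
|---|---|---|
| $k$ odd | $1^k0^{w-k}$ | $1^{k-1}0^{w-k}1$ |
| $k$ even | $1^{k-1}0^{w-k}1$ | $1^k0^{w-k}$ |

For $k=0$ both words are $0^w$. By (a) and (b), if a base begins with $\operatorname{last}(w,k)$, then none of $1,\dots,w$ is negative or improving. In particular an optimal base exists, so the method never stops in Step 2.

We claim the following. If the base begins with $\operatorname{first}(w,k)$ and none of $1,\dots,w$ is frozen, then the method can reach the prefix $\operatorname{last}(w,k)$ in $\binom wk-1$ pivots, all within $\{1,\dots,w\}$.

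This is trivial for $k=0$ and $k=w$. Otherwise we use induction on $w$.

- Let $k$ be odd. The prefix is $\operatorname{first}(w-1,k)\,0$, and induction leads to $\operatorname{last}(w-1,k)\,0$. By (a), Step 1 selects $w$. Exchange it with $k-1$, or with $w-1$ if $k=1$. The prefix becomes $\operatorname{first}(w-1,k-1)\,1$.
- Let $k$ be even. The prefix is $\operatorname{first}(w-1,k-1)\,1$, and induction leads to $1^{k-2}0^{w-k}11$. By (b), Step 1 selects $w$. Exchange it with $k-1$. The prefix becomes $\operatorname{first}(w-1,k)\,0$.

In both cases the partner precedes $w$, and the pivot unfreezes $1,\dots,w-1$. A second use of induction leads to $\operatorname{last}(w,k)$. The number of pivots is $\binom{w-1}{k}+\binom{w-1}{k-1}-1$, as claimed.

For odd $\rho$, take $(w,k)=(n,\rho)$. For even $\rho$, form the program with parameters $(n+1,\rho+1)$, remove the sign constraint on $x_{n+1}$, and eliminate that variable. The resulting bases are the old ones containing $n+1$, with the same signs. The claim with $(w,k)=(n,\rho)$ applies again. This proves Theorem 1. ∎

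The order in which the bases appear is the revolving door Gray code [8].

**Second example.** Fix $m\ge2$, and take elements
$$F,\quad U_1,\dots,U_m,\quad H_2,\dots,H_d,\quad G_2,\dots,G_d.\tag{2}$$
Put $\mathcal H=\{H_2,\dots,H_d\}$, $K_2=U_m$, and $K_j=U_1$ for $j\ge3$. The following $d$-sets are called *marked*:
$$\begin{aligned}
&s=\mathcal H+F,\qquad u=\mathcal H+U_1,\\
&v_l=\mathcal H-H_2+U_l+U_{l+1}&&(1\le l<m),\\
&t_j=\mathcal H-H_j+K_j+G_j&&(2\le j\le d),\\
&p_j=t_{j-1}-H_j+G_j&&(3\le j\le d),\\
&q_j=p_j-K_{j-1}+F,\qquad r_j=q_j-G_{j-1}+H_{j-1}&&(3\le j\le d).
\end{aligned}$$
The set $t_{j-1}$ will be optimal on the face defined by $H_j,\dots,H_d$. The improving path $t_{j-1},p_j,q_j,r_j,s,u$ will leave that face and return to it, which is impossible in a linear program. We require the following signs.

| Set | Positive reduced cost | Negative reduced cost |
|---|---|---|
| $s$ | $F$ | $H_2,\dots,H_d$ |
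| $u$ | $H_2,\dots,H_d$ | $U_1$ |
| $v_l$ | $U_l$ | $U_{l+1}$ |
| $t_j$ | $H_{j+1}$, if $j<d$ | $K_j,G_j,H_2,\dots,H_{j-1}$ |
| $p_j$ | $K_{j-1}$ | no requirement |
| $q_j$ | $G_{j-1}$ | $F,G_j,H_2,\dots,H_{j-2}$ |
| $r_j$ | $G_j$ | $H_2,\dots,H_{j-1}$ |

*Table 1*

**Lemma 4.** *For $d\ge3$ there is a program of dimension $d$, with $M^*$ uniform, on the elements (2) and two further elements $X,Y$, such that:*

(a) *Table 1 holds, and at every marked set all basic elements other than $X$ are positive;*

(b) *$X$ is positive at $p_d$ and negative at $s$;*

(c) *the set $o=t_{d-1}-H_d+X$ is feasible, and $X$ is its only improving element;*

(d) *all feasible nonbasic sets lie in one set of at most $d+5$ elements.*

We prove this in § 4, and first deduce Theorem 2 from it.

*Copies.* Copies $e=e^0,e^1,e^2,\dots$ of an element are obtained by successive lexicographic extensions of $M^*$ [1, § 7.2]. We put $\chi(e^{k+1},T)=\chi(e^k,T)$ if this is nonzero, and $\chi(e^{k+1},T)=\chi(b,T)$ otherwise. One may think of parallel constraints, each infinitesimally weaker than the last.

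Two copies of one element are dependent together with $b$, so they are never both nonbasic. Induction over the extensions gives two further facts. Replacing distinct original elements by copies does not alter $\chi$. Also $\chi(e^l,e^k,T)=\chi(b,e^k,T)$ whenever $l>k$ and $T+e^k$ is a nonbasic set.

By (1), signs and reduced costs are therefore inherited from the original program, with one addition: *if $e^k$ is nonbasic, then its earlier copies are negative and its later copies are positive.* The extended program is nondegenerate. Its feasible nonbasic sets use only first copies, so (i) follows from Lemma 4(d).

We use the following copies, counting the originals:

- $H_j^0,\dots,H_j^m$ for $3\le j<d$;
- $m$ copies of $H_d$, labelled $H_d^1,\dots,H_d^m$, with the convention that $H_d^0$ denotes $X$;
- $G_j^0,\dots,G_j^{m-1}$ for $2\le j<d$;
- $F^0,\dots,F^{(d-2)(m-1)}$.

With $U_1,\dots,U_m,H_2,G_d,Y$, this gives $n=(3d-5)m+4$. Further copies of $Y$ can be added without affecting what follows. Number the elements in this order, arbitrarily within each group:
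$$\{H_3^m,\dots,H_d^m\},\ \ U_1,\dots,U_m,\ \ H_2,H_3,\dots,H_d,\ \ G_d,G_{d-1},\dots,G_2,\ \ F,\ \ Y,\ \ X.$$
Here a symbol without superscript stands for all its copies not listed separately. Start the sorted implementation at $o$.

*Rounds.* We describe the run by digits $k_3,\dots,k_d\in\{0,\dots,m-1\}$. Put $\sigma_j=k_j+\dots+k_d$ and $k_{d+1}=\sigma_{d+1}=0$. Consider the condition

$(*)_j$: for each $i$ with $j\le i\le d$, the $i$-th nonbasic element is $H_i^{k_i}$, and the elements frozen at level $i$ are exactly $H_i^l$, $G_{i-1}^l$ and $F^{\,l+\sigma_{i+1}}$ for $0\le l<k_i$.

A *round of order $j$* begins when $(*)_j$ holds and the algorithm is at $t_{j-1}$, with the copies $G_{j-1}^{k_j}$ and $H_i^0$ $(i\le j-2)$. Thus the run opens with a round of order $d$ and $k_d=0$. We claim that a round consists of the following five pivots, and ends at $u$. Superscripts are omitted in the second column.

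| At | First $j$ nonbasic elements | Enters | Level | Leaves |
|---|---|---|---|---|
| $t_{j-1}$ | $H_j$ is last | $H_j^{k_j}$ | $j$ | $G_j^{k_{j+1}}$ |
| $p_j$ | $K_{j-1},H_2,\dots,H_{j-2},G_j,G_{j-1}$ | $K_{j-1}$ | $1$ | $F^{\sigma_j}$ |
| $q_j$ | $F,H_2,\dots,H_{j-2},G_j,G_{j-1}$ | $G_{j-1}^{k_j}$ | $j$ | $H_{j-1}^0$ |
| $r_j$ | $H_2,\dots,H_{j-1},G_j,F$ | $G_j^{k_{j+1}}$ | $j-1$ | $H_j^{k_j+1}$ |
| $s$ | $F$ is last | $F^{\sigma_j}$ | $j$ | $U_1$ |

The second column follows from the sorting rule. The entering elements then follow from Table 1 and Lemma 4(c).

For the leaving elements we apply Lemma 3. Each entering element is positive at the next set, by Lemma 4(a) and (b). A negative element at any of these sets is either $X$ or an earlier copy of a nonbasic element. The first pivot of the run freezes $X$ at level $d$. The earlier copies are frozen at levels at least $j$, by $(*)_j$ or, in the case of $H_j^{k_j}$, by the first pivot of the round.

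Finally, no leaving element occurs among the frozen elements listed in $(*)_j$, and the first pivot releases everything below level $j$. The only element that can enter and later leave within the round is $U_1$, and the third pivot releases it. So Lemma 3 applies in each row.

After the round nothing is frozen below level $j$. There are two cases.

*Case 1: $k_j<m-1$.* The first $j$ nonbasic elements are $U_1,H_2,\dots,H_j$, in this order. Increase $k_j$ by one and set $k_i=0$ for $i<j$. Then $(*)_3$ holds. By Table 1 and Lemma 3, the algorithm makes $m$ pivots of level at most 2, along $u,v_1,\dots,v_{m-1},t_2$. The last leaving element is $G_2^{k_3}$. A round of order 3 begins.

*Case 2: $k_j=m-1$.* Now $H_j^m$ is sorted first, and it is improving at $u$. It enters at level 1. By Lemma 3 the leaving element is $G_j^{k_{j+1}}$, which the fifth pivot released. The algorithm is at $t_j$. It stops if $j=d$, and otherwise begins a round of order $j+1$.

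*Counting.* The digits $(k_d,\dots,k_3)$ thus count in base $m$, from $(1,0,\dots,0)$ to $(m-1,\dots,m-1)$. Each value accounts for $m$ pivots and one round of order 3. The run therefore has at least
$$(m-1)\,m^{d-3}\,(m+5)>m^{d-1}$$
pivots, which is (ii).

In the last round of order 3, the set $s$ contains $F^{(d-2)(m-1)}$, $H_3^m$, and $H_i^{m-1}$ for $i>3$. Together with Lemma 4(b), this gives $2(d-2)(m-1)+1$ negative elements, which is (iii). This proves Theorem 2, given Lemma 4. ∎

## § 4. Construction

We first build a linear program in which only two of the required signs are wrong for each $j$. We then correct both by reversing one simplex. For $3\le j\le d$ put
$$S_j=q_j\cup r_j=\mathcal H-H_j+F+G_{j-1}+G_j .$$
A $d$-set is called a *vertex* if its hyperplanes meet in a single point, and it is identified with that point.

**Lemma 5.** *For $d\ge2$, give $\mathbb R^d$ the coordinates $z,h_2,\dots,h_d$ and the objective $z$. There are affine functions $x_e$, indexed by (2), with these properties.*

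(A) *We have $x_{H_i}=h_i$ and*
$$x_F=z+\sum_{i\ge2}\gamma_ih_i,\qquad x_{U_1}=1-z+\sum_{i\ge2}\beta_ih_i,\qquad x_{G_d}=\alpha_0-\alpha_1z-\sum_{i\ge2}\alpha_ih_i,$$
*with all $\alpha_i,\beta_i,\gamma_i$ positive.*

(B) *Each marked set is a vertex at which all other functions are positive, except that $x_{H_{j-1}}(q_j)<0$ and $x_{G_{j-1}}(r_j)<0$.*

(C) *The hyperplanes of $S_j$ bound a $d$-simplex $\Delta_j$, on which all other functions are positive.*

(D) *The value $z(t_d)$ exceeds the values of $z$ at the other marked vertices and on all $\Delta_j$.*

(E) *Table 1 holds.*

*Proof.* The rows $s$ and $u$ of Table 1 follow from (A). For $d=2$ take
$$x_F=z+h_2,\qquad x_{G_2}=1+m+m^2-z-h_2,$$
$$x_{U_l}=1+l(l-1)-z+(2m-2l+1)h_2 .$$
Then $s$ is the origin, and $u,v_1,\dots,v_{m-1},t_2$ are the points $(z,h_2)=(1+2mi-i^2,\,i)$ for $0\le i\le m$. At the $i$-th point, $x_{U_l}=(i-l)(i-l+1)$. All the properties follow.

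Now let $d\ge3$, and take the functions for dimension $d-1$, with their coefficients $\alpha_i,\beta_i,\gamma_i$. Write
$$G=G_{d-1},\quad K=K_{d-1},\quad U=U_1,\quad t=t_{d-1},\quad \zeta=z(t),\quad h=h_d.$$
By (D), $\zeta>z(u)=1$. Since $x_G(t)=0$, we have
$$a:=\alpha_0-\alpha_1\zeta=\alpha_{d-1}h_{d-1}(t)>0 .$$

Extend each old function $x_e$ by adding a term $\mu_eh$, where
$$\mu_{H_i}=0,\qquad\mu_G=-1,\qquad\mu_U=\mu_K=\mu,\qquad\mu_F=\varepsilon .$$
Call the remaining old elements *minor*. They are $G_2,\dots,G_{d-2}$ and the $U_l$ other than $U$ and $K$. Put $x_{H_d}=h$ and, using the extended functions,
$$x_{G_d}=\zeta'-z+\kappa x_G-\varepsilon\,(x_F+h_2+\dots+h_{d-2}),\qquad \zeta'=\zeta+\delta.\tag{3}$$

We choose positive $\mu,\kappa,\delta,\varepsilon$ in this order, and then the coefficients of the minor elements. The old marked vertices lie in $h=0$, so their old signs and reduced costs are unchanged. Until Step 4 we ignore the minor elements, and until Step 3 we keep $\varepsilon=0$.

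The $d$-subsets of $S_d$ give the following points, where coordinates not shown are zero:
$$\begin{aligned}
S_d-F:&\quad z=\zeta',\quad h=a-\alpha_1\delta;\\
S_d-H_i\ \ (2\le i<d):&\quad z=\zeta',\quad h_i=-\zeta'/\gamma_i,\quad h=a-\alpha_1\delta+\alpha_i\zeta'/\gamma_i;\\
S_d-G_d:&\quad h=\alpha_0;\\
S_d-G:&\quad h=\alpha_0+\zeta'/\kappa .
\end{aligned}\tag{4}$$
Each point misses exactly one hyperplane of $S_d$, so they span a simplex $\Delta_d$. Here $q_d=S_d-H_{d-1}$ has $h_{d-1}<0$, and $r_d=S_d-G$ has $x_G<0$, as (B) requires.

*Step 1: the choice of $\mu$.* For $\delta=0$, the points in the first two lines of (4) have $h>0$ and do not depend on $\mu$ or $\kappa$. Take $\mu$ so large that $x_U$ and $x_K$ are positive there, and that
$$\mu a>\zeta-1,\qquad \mu\alpha_i>\beta_i\quad(2\le i<d).$$
On the plane $h_2=\dots=h_{d-1}=0$ we have $x_K-x_U=m(m-1)>0$ if $K\ne U$. Thus $x_K\ge x_U=1+\mu h>0$ at the last two points of (4).

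Next consider the line defined by $t-H_d$. On it, $x_K=\text{const}-z+\beta h_{d-1}+\mu h$, where $0<\beta\le\beta_{d-1}$. Eliminating $h_{d-1}$ from $x_K=x_G=0$ gives
$$(\alpha_{d-1}+\beta\alpha_1)(z-\zeta)=(\mu\alpha_{d-1}-\beta)\,h .$$
So $H_d$ has positive reduced cost at $t$. The vertex $p_d$ is the point of this line with $z=\zeta'$. It has $h>0$ and tends to $t$ as $\delta\to0$.

*Step 2: the choice of $\kappa$ and $\delta$.* For $\kappa=\delta=0$, the vertex $t_d$ has $z=\zeta$, $h=(\zeta-1)/\mu$, and all other coordinates zero. There $h$, $x_F$ and $x_G=a-h$ are positive, and so is $x_K$ if $K\ne U$.

Choose $\kappa$ so small that these inequalities persist. By (D), we may also require $\zeta-z+\kappa x_G>0$ on the old simplices and at the old marked vertices other than $t$. Then choose $\delta$ so small that all the strict inequalities above persist, and that the old functions positive at $t$ are positive at $p_d$. Note that $x_{G_d}(t)=\delta>0$.

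By (3), $z(t_d)=\zeta'+\kappa x_G(t_d)>\zeta'$. At all other points considered so far, $z\le\zeta'$. Moreover,
$$x_{G_d}+\frac\kappa\mu x_U=\text{const}-\Big(1+\kappa\alpha_1+\frac\kappa\mu\Big)z-\kappa\sum_{i=2}^{d-1}\Big(\alpha_i-\frac{\beta_i}\mu\Big)h_i ,$$
so all reduced costs at $t_d$ are negative. The identity $z=x_F-\sum_{i<d}\gamma_ih_i$ shows that $H_2,\dots,H_{d-1}$ have negative reduced costs at $r_d$.

*Step 3: the choice of $\varepsilon$.* Take $\varepsilon>0$ so small that all strict inequalities obtained so far persist. Then (A) holds in dimension $d$. Solving (3) for $z$ gives the row $q_d$ of Table 1. Further,
$$z(q_d)-z(p_d)=\varepsilon x_F(p_d)>0,\qquad z(s)-z(r_d)=\varepsilon h(r_d)>0 .$$
Since $x_K(q_d)>0$ and $x_{G_d}(s)>0$, the element $K$ is improving at $p_d$, and $G_d$ is improving at $r_d$. This completes (E).

*Step 4: the minor elements.* The points $p_d,t_d$ and the simplex $\Delta_d$ are now fixed and lie in $h>0$. A minor function is therefore positive on them once its coefficient $\mu_e>0$ is large enough.

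It remains to extend the old simplices. Treat $j=d-1,d-2,\dots,3$ in turn. The line defined by $r_j-H_d$ is already fixed, and it crosses $h=0$ at $r_j$, where $x_{G_{j-1}}<0$. For large $\mu_{G_{j-1}}$, that function vanishes at a point $y_j$ of the line with $h>0$, as close to $r_j$ as we wish. The new $\Delta_j$ is the pyramid over the old one with apex $y_j$.

Take $y_j$ so close to $r_j$ that $z(y_j)<z(t_d)$ and that every function outside $S_j$ is positive at $y_j$. In this requirement, coefficients not yet chosen are counted as zero. Making them positive later only increases the values at $y_j$. Now (B), (C) and (D) hold. ∎

*Proof of Lemma 4.* In the last stage of the induction, before Step 4, introduce
$$x_X=h_d-\eta,\qquad x_Y=R-x_F-h_2-\dots-h_d .$$
Take $\eta>0$ so small that $x_X>0$ at $p_d$ and on $\Delta_d$. Take $R$ so large that $x_Y>0$ at all marked vertices, on $\Delta_d$, and on the old simplices.

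The vertex $o$ lies strictly between $t_{d-1}$ and $p_d$, so all functions outside $o$ are positive there. It has the same reduced costs as $t_{d-1}$, with $X$ in place of $H_d$. This gives (b) and (c) for the linear program.

The set
$$Q=\{H_2,\dots,H_{d-1},\,F,\,U_1,\,K_{d-1},\,G_{d-1},\,G_d,\,X,\,Y\}$$
has at most $d+5$ elements. Its inequalities define a bounded polyhedron $\Pi$, contained in $h_d\ge\eta$. In Step 4 we may thus also require all minor functions to be positive on $\Pi$, and each apex $y_j$ to satisfy $x_X<0<x_Y$. Then every function outside $Q$ is positive on $\Pi$, and $x_X<0$ on $\Delta_j$ for $j<d$.

Put $x_b=1$ and $x_{b^*}=z+\text{const}$, with $x_{b^*}>0$ on all the simplices. Perturb the functions other than $x_b$ slightly, so that any $d+1$ of the functions are linearly independent. The strict signs, the simplices and the stated properties of $\Pi$ survive. Let $\chi_0$ be the resulting chirotope, and obtain $\chi$ by reversing its sign on $S_3,\dots,S_d$.

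We check that $\chi$ is a chirotope. By the three-term Grassmann–Plücker criterion [1, Theorem 3.6.2], a nowhere zero alternating sign map is a chirotope if, for every $(d-1)$-tuple $T$ and four further elements $c,c',e,e'$, the products
$$\chi(T,c,c')\chi(T,e,e'),\qquad-\chi(T,c,e)\chi(T,c',e'),\qquad\chi(T,c,e')\chi(T,c',e)$$
are not all equal.

Only relations involving a reversed set need attention, so assume $T+c+c'=S_j$. Then $T+c$ and $T+c'$ are vertices of $\Delta_j$, on which $x_e$ and $x_{e'}$ have constant signs. Hence the last two products are opposite for $\chi_0$. Their four sets differ from $S_j$ by one exchange, whereas $|S_i\setminus S_j|\ge2$ for $i\neq j$. So these products are unchanged in $\chi$, and the criterion holds.

By (1), no reduced cost has changed sign, and the sign of $e$ at $N$ has changed exactly when $N+e$ is some $S_j$. Among the marked sets and $o$, only $q_j$ and $r_j$ lie in $S_j$. Precisely the exceptions in (B) have therefore been corrected. This proves (a), (b) and (c).

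Finally, let $N$ be feasible for $\chi$. It is not contained in $S_j$ for $j<d$, since $X$ would be negative. If $N\subset S_d$, then $N\subset Q$. Otherwise $N$ was already feasible for $\chi_0$, so it is a point of $\Pi$, and again $N\subset Q$. This proves (d). ∎

Several ingredients of this proof are borrowed. Reversing a simplicial cell is the mutation operation of Roudneff and Sturmfels [10]. The three-dimensional cycle is modelled on the examples of Edmonds, Fukuda and Mandel [3, 6]. Building a long path one dimension at a time goes back to Klee and Minty [5].
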